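# Reducibility seen from the multipliers: continuous and smooth selections of Lagrange multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Redundant constraints make Lagrange multipliers non-unique. We ask how regularly one multiplier can still be chosen as a function of the point and of the gradient of the objective, and what this reveals about the redundancy. For a fixed finite system of $\mathcal C^1$ constraints, we prove that a continuous choice exists locally if and only if a new constraint qualification (CQ) holds, which we call the persistent multiplier CQ (PMCQ). It involves no rank assumption, lies strictly between the relaxed constant rank CQ and the local error bound property, and is independent of the Mangasarian-Fromovitz CQ. If the constraint gradients are locally Lipschitz, a continuous choice can be replaced by a locally Lipschitz one. For $\mathcal C^2$ constraints, a differentiable choice exists if and only if PMCQ holds and the feasible set can be reparametrized so that the active gradients are linearly independent. For analytic constraints, PMCQ can be replaced in this last statement by the local error bound.

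## 1 Introduction

We study the Lagrange multipliers of

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{NLP}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ of class $\mathcal C^1$. The feasible set is called $\Omega$. Throughout, the constraints and a point $x^*\in\Omega$ are fixed, while the objective varies.

Three classical constraint qualifications (CQs) are characterized by what they guarantee for every objective minimized at $x^*$. Guignard's CQ corresponds to existence of multipliers [9], the Mangasarian-Fromovitz CQ (MFCQ) to a nonempty bounded multiplier set [6], and the linear independence CQ (LICQ) to uniqueness [17]. The last two can be lost through redundancy, and sometimes recovered by two operations:

O1. deleting a constraint;

O2. imposing an inequality constraint as an equality.

Building on [11, 13], Andreani, da Rosa and Secchin [1] showed that the possibility of recovering a CQ in this way, with O2 suitably restricted, is itself a CQ. This gives conditions such as *MFCQ-reducible* and *LICQ-reducible*. They also observed that multipliers of the rewritten problem may be invalid for the original one. We ask the converse question: *can reducibility be recognized from the multipliers of the original problem?* The multipliers at $x^*$ alone do not suffice.

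**Example 1.** *In $\mathbb R^2$, compare the systems*

$$x_2\le0,\quad x_2\le 0\qquad\text{and}\qquad x_2+x_1^3\le0,\quad x_2-x_1^3\le0 .$$

*Both satisfy MFCQ at the origin, and their multiplier sets there agree for every objective. The first reduces to LICQ, and we can always put the whole multiplier on its first constraint. The second does not reduce to LICQ. Along its boundary, the multiplier of the normal vector $(3x_1|x_1|,1)$ is $(1,0)$ for $x_1>0$ and $(0,1)$ for $x_1<0$, so every choice jumps at the origin.*

This suggests studying *selections*: maps that assign a multiplier to each pair formed by a feasible point near $x^*$ and a normal vector at that point. We obtain the following answer.

| There is a selection that is | if and only if | Constraints |
|---|---|---|
| bounded by a multiple of the normal vector | the local error bound holds (known) | $\mathcal C^1$ |
| continuous | PMCQ holds | $\mathcal C^1$ |
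| locally Lipschitz | PMCQ holds | $\mathcal C^{1,1}$ |
| differentiable | PMCQ and LICQ-reducible hold | $\mathcal C^2$ |
| analytic | the local error bound and LICQ-reducible hold | analytic |

The new condition PMCQ asks for a multiplier whose support can undergo O2 without changing the nearby stationary points of nearby objectives. Thus continuity is also a form of reducibility, in which the reduction depends on the objective.

Earlier results give sufficient conditions or weaker conclusions. Under LICQ, smooth formulas for the multipliers are used in penalty methods [8] and, with a stronger nonsingularity assumption, in polynomial optimization [15]. For affine constraints, Lipschitz behaviour follows from [18]. The local error bound yields bounded multipliers [7], and Benko [4] derives inner semicompactness and fuzzy inner calmness\* of the multiplier mapping from it. These properties allow the limiting multiplier to depend on the approaching sequence, and jumps do occur when LICQ fails; see [10] for their effect in bilevel optimization. Michael's selection theorem [12] needs inner semicontinuity of the whole multiplier set, which fails in Examples 2 and 3 below although continuous selections exist. We know of no earlier necessary and sufficient condition for continuous or differentiable selections. Our notion of persistence comes from the identifiable sets of Drusvyatskiy and Lewis [5].

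Section 2 collects definitions and one known lemma. Section 3 introduces PMCQ, characterizes continuous selections and compares PMCQ with other CQs. Section 4 connects selections with reductions to MFCQ and LICQ. Section 5 concludes.

**Notation:** $J(x)=\{j\mid g_j(x)=0\}$, and $A(x)=[\nabla h(x)\ \ \nabla g(x)]$ has the constraint gradients as columns. For $\xi=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p$ we put $\operatorname{supp}\xi=\{j\mid\mu_j\neq0\}$. The symbols $B_\delta(x)$, $C^\circ$ and $M^+$ denote an open ball, a polar cone and a pseudoinverse. The distance to the empty set is $\infty$.

## 2 Preliminaries

Let $T_\Omega(x)$ and $L_\Omega(x)$ be the tangent and linearized cones at $x\in\Omega$, and let $N(x)=T_\Omega(x)^\circ$. We use three standard facts [16, Chapter 6]:

- $v\in N(x)$ if and only if $v^t(y-x)\le o(\|y-x\|)$ for $y\in\Omega$;
- if $y$ is a nearest point of $\Omega$ to $z$, then $z-y\in N(y)$;
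- if a $\mathcal C^1$ function $q$ vanishes on $\Omega$ near $x$, then $\pm\nabla q(x)\in N(x)$.

Put

$$\mathcal G=\{(x,v)\mid x\in\Omega,\ v\in N(x)\},\qquad \overline N=\{v\mid (x^*,v)\in\operatorname{cl}\mathcal G\}.$$

The set $\overline N$ is the limiting normal cone at $x^*$. A point $x$ is *stationary* for $f$ if $(x,-\nabla f(x))\in\mathcal G$, as every local minimizer is. The *multipliers of $v$ at $x$* form the convex set

$$\Lambda(x,v)=\{\xi=(\lambda,\mu)\mid A(x)\xi=v,\ \mu\ge0,\ \operatorname{supp}\xi\subseteq J(x)\}.$$

It is nonempty exactly when $v\in L_\Omega(x)^\circ$, and $L_\Omega(x)^\circ\subseteq N(x)$. For $J\subseteq J(x^*)$ we write

$$C_J=\{\nabla h(x^*)\lambda+\nabla g_J(x^*)\mu\mid\mu\ge0\}.$$

**Definition 1.** *A* selection around $x^*$ *is a map $s$ with $s(x,v)\in\Lambda(x,v)$ for all $(x,v)\in\mathcal G$ such that $x\in U$, where $U$ is an open neighbourhood of $x^*$.*

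Let $J_-(x^*)=\{j\in J(x^*)\mid-\nabla g_j(x^*)\in L_\Omega(x^*)^\circ\}$ and $J_+(x^*)=J(x^*)\setminus J_-(x^*)$.

**Definition 2** ([1, Definition 2]). *A* reparametrization *of $\Omega$ around $x^*$ is a system*

$$\Omega'=\{x\mid h_{I'}(x)=0,\ g_{J'_=}(x)=0,\ g_{J'}(x)\le0\},\tag{1}$$

*with $J'_=\subseteq J_-(x^*)$ and $J'\cap J'_==\emptyset$, whose feasible set coincides with $\Omega$ near $x^*$. For a CQ $\mathcal A$, we say that $\mathcal A$-*reducible *holds if some reparametrization satisfies $\mathcal A$ at $x^*$.*

The *relaxed constant rank CQ* (RCRCQ) [14] requires $\{\nabla h(x),\nabla g_J(x)\}$ to have constant rank near $x^*$ for every $J\subseteq J(x^*)$. The *constant rank of the subspace component* condition (CRSC) [3] requires this only for $J=J_-(x^*)$. The *local error bound* (LEB) holds if, for some $M>0$,

$$d(x,\Omega)\le M\|(h(x),g(x)_+)\|_\infty\quad\text{for all }x\text{ near }x^*.$$

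The following fact is known (see, e.g., [4, 7] for the direct implication). We include its short proof.

**Lemma 1.** *LEB holds at $x^*$ if and only if there is $\kappa>0$ such that every $(x,v)\in\mathcal G$ with $x$ near $x^*$ has a multiplier $\xi$ with $\|\xi\|_1\le\kappa\|v\|$. In this case $\overline N=N(x^*)=L_\Omega(x^*)^\circ$.*

*Proof.* Assume LEB, and take $(x,v)\in\mathcal G$ with $x$ near $x^*$ and any $d\in\mathbb R^n$. Comparing $x+\tau d$ with a nearest point of $\Omega$ gives $\tau v^td\le\|v\|\,d(x+\tau d,\Omega)+o(\tau)$. Hence

$$v^td\le M\|v\|\max_{a\in K}a^td,\qquad K=\operatorname{conv}\{0,\ \pm\nabla h_i(x),\ \nabla g_j(x)\mid i\le m,\ j\in J(x)\}.$$

By separation, $v\in M\|v\|K$, which is the required bound.

Conversely, let $z\notin\Omega$ be near $x^*$, let $y$ be a nearest point of $\Omega$, and let $(\lambda,\mu)$ be a multiplier of $(z-y)/\|z-y\|$ at $y$ with $\ell_1$-norm at most $\kappa$. Since $h(y)=0$ and $\mu^tg(y)=0$, continuity of the gradients gives

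$$\|z-y\|\le\lambda^th(z)+\mu^tg(z)+\tfrac12\|z-y\|.$$

So LEB holds with $M=2\kappa$. The last assertion follows by taking limits of bounded multipliers. □

## 3 Persistent multipliers

Under Guignard's CQ, applying O2 to an index in $J_+(x^*)$ always changes $\Omega$ near $x^*$ [1, Theorem 1]. More freedom is available if we only wish to preserve $\mathcal G$ near one pair $(x^*,v)$. For $v\in\overline N$, define

$$P(v)=\{j\mid g_j(x)=0\text{ for all }(x,w)\in\mathcal G\text{ close enough to }(x^*,v)\}.$$

In the language of [5], $j\in P(v)$ means that $\{x\in\Omega\mid g_j(x)=0\}$ is identifiable at $x^*$ for $v$. The set $E=P(0)$ indexes the inequalities that vanish on $\Omega$ near $x^*$, and $E\subseteq P(v)\subseteq J(x^*)$.

**Definition 3.** *A multiplier $\xi\in\Lambda(x^*,v)$ is* persistent *if $\operatorname{supp}\xi\subseteq P(v)$. The* persistent multiplier CQ *(PMCQ) holds at $x^*$ if every $v\in\overline N$ has a persistent multiplier.*

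Since $N(x^*)\subseteq\overline N$, this is a CQ. It asks for multipliers only at $x^*$.

For $D\subseteq J(x^*)$, let $\Omega_D$ be the system obtained by applying O2 to $D$, and define $\mathcal G_D$ and $\overline N_D$ accordingly. Its multipliers are again vectors in $\mathbb R^m\times\mathbb R^p$, with no sign restriction on the entries in $D$. Item 1 below is analogous to the reduction to identifiable sets in [5], with the multiplier replacing the regularity assumptions made there.

**Lemma 2.** *Let $\xi$ be a persistent multiplier of $v\in\overline N$, and let $D=\operatorname{supp}\xi$.*

1. *The sets $\mathcal G$ and $\mathcal G_D$ coincide near $(x^*,v)$.*
2. *If PMCQ holds at $x^*$ for $\Omega$, then it holds at $x^*$ for $\Omega_D$.*
3. *Let $s_D$ be a continuous map on $U\times\mathbb R^n$ that is a selection for $\Omega_D$ and satisfies $s_D(x^*,0)=0$. Then*
$$\sigma(x,w)=\xi+s_D(x,w-A(x)\xi)\tag{2}$$
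*belongs to $\Lambda(x,w)$ for all $(x,w)\in\mathcal G$ near $(x^*,v)$.*

*Proof.* Choose $\delta>0$ such that $g_D(x)=0$ for all $(x,w)\in\mathcal G\cap(B_\delta(x^*)\times B_\delta(v))$. Choose $\eta\in(0,\delta/5]$ such that $\|A(x)\xi-v\|<\delta/5$ on $B_\eta(x^*)$, and put $W=B_\eta(x^*)\times B_\eta(v)$. If $(x,w)\in\mathcal G\cap W$, then $x\in\Omega_D\subseteq\Omega$, and hence $(x,w)\in\mathcal G_D$.

Conversely, let $(x,w)\in\mathcal G_D\cap W$. As $g_D(x)=0$, we have $A(x)\xi\in N(x)$. Take $e\in T_\Omega(x)$, with $x+\tau_ke^k\in\Omega$, $\tau_k\downarrow0$ and $e^k\to e$. Let $y^k$ be a nearest point of $\Omega$ to $x+\tau_kw$, and put $d^k=(y^k-x)/\tau_k$. Then

$$(y^k,w-d^k)\in\mathcal G,\qquad \|w-d^k\|\le\min\{\|w\|,\|w-e^k\|\}.$$

Along a subsequence, $d^k\to d\in T_\Omega(x)$, and

$$\|d\|^2\le2w^td\le2(w-A(x)\xi)^td.\tag{3}$$

Thus $\|d\|<4\delta/5$ and $\|w-d-v\|<\delta$. By the choice of $\delta$, we have $y^k\in\Omega_D$ for large $k$. So $d\in T_{\Omega_D}(x)$ and $w^td\le0$, and (3) forces $d=0$. We have proved that $\|w\|\le\|w-e\|$ for every $e$ in the cone $T_\Omega(x)$. This implies $w\in N(x)$ and proves item 1.

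For $x\in\Omega_D$, both $\pm A(x)\xi$ are normal to $\Omega_D$ at $x$. Therefore, for every $\varepsilon>0$, the homeomorphism

$$\Phi(x,u)=(x,A(x)\xi+\varepsilon u)$$

maps $\mathcal G_D$ onto itself. Let $u\in\overline N_D$ and choose $\varepsilon$ with $\varepsilon\|u\|<\eta$. By item 1, $v+\varepsilon u\in\overline N$, so it has a persistent multiplier $\xi'$ for $\Omega$. The constraints in $\operatorname{supp}\xi'$ are active at all pairs of $\mathcal G_D$ near $(x^*,v+\varepsilon u)$. Through $\Phi$, they are also active at all pairs of $\mathcal G_D$ near $(x^*,u)$. Hence $(\xi'-\xi)/\varepsilon$ is a persistent multiplier of $u$ for $\Omega_D$, which proves item 2.

Finally, if $(x,w)\in\mathcal G$ is near $(x^*,v)$, then $(x,w-A(x)\xi)\in\mathcal G_D$. So $\sigma(x,w)$ is a multiplier of $w$ at $x$ for $\Omega_D$. Its entries in $D$ are positive because $\sigma(x^*,v)=\xi$ and $\sigma$ is continuous. This proves item 3. □

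### 3.1 Continuous selections

We construct a selection by applying O2 repeatedly. Each application raises the rank of the equality constraints, so the process ends.

**Lemma 3.** *If PMCQ holds at $x^*$, there are an open neighbourhood $U$ of $x^*$ and a continuous map $s:U\times\mathbb R^n\to\mathbb R^{m+p}$, positively homogeneous in $v$, that is a selection around $x^*$. If the constraint gradients are locally Lipschitz, $s$ can be taken locally Lipschitz.*

*Proof.* We argue for all systems at once, by downward induction on $r=\operatorname{rank}\nabla h(x^*)\le n$. Let $I$ index a basis among the equality gradients at $x^*$. For $x$ near $x^*$, let $\Pi(x)$ be the orthogonal projector onto $(\operatorname{span}\nabla h_I(x))^\perp$. Let $c(x,v)$ be the vector with $\nabla h_I(x)^+v$ in the positions $I$ and zeros elsewhere. Then $A(x)c(x,v)=v-\Pi(x)v$. The set

$$S=\{u\in\overline N\mid\|u\|=1,\ \Pi(x^*)u=u\}$$

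is compact, and it is empty if $r=n$.

Given $u\in S$, take a persistent multiplier of $u$, with support $D$. Since $u\notin\operatorname{span}\nabla h(x^*)$, the equality gradients of $\Omega_D$ have rank greater than $r$ at $x^*$. By Lemma 2(2), the induction hypothesis applies to $\Omega_D$. Formula (2) then gives open neighbourhoods $U_u$ of $x^*$ and $V_u$ of $u$, and a continuous map $\sigma_u$ on $U_u\times\mathbb R^n$, such that

$$\sigma_u(x,w)\in\Lambda(x,w)\quad\text{for }(x,w)\in\mathcal G\cap(U_u\times V_u).$$

Cover $S$ by finitely many sets $V_{u_i}$. Choose smooth functions $\varphi_i\ge0$, with compact support in $V_{u_i}$, whose sum is $1$ on an open set $V\supseteq S$. On $U\times\mathbb R^n$, where $U\subseteq\bigcap_iU_{u_i}$, define

$$\sigma(x,w)=\sum_i\varphi_i(w)\,\sigma_{u_i}(x,w).$$

If $S=\emptyset$, take $V=\emptyset$ and $\sigma=0$. By convexity, $\sigma(x,w)\in\Lambda(x,w)$ on $\mathcal G\cap(U\times V)$. By compactness of the unit sphere, we can shrink $U$ so that every $(x,w)\in\mathcal G$ with $x\in U$, $\|w\|=1$ and $\Pi(x)w=w$ has $w\in V$. Now put

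$$s(x,v)=c(x,v)+\|\Pi(x)v\|\ \sigma\!\left(x,\frac{\Pi(x)v}{\|\Pi(x)v\|}\right),$$

where the last term is zero if $\Pi(x)v=0$. This map is continuous and positively homogeneous in $v$. If $v\in N(x)$, then $\Pi(x)v\in N(x)$, because $\operatorname{span}\nabla h_I(x)\subseteq N(x)$. Hence $s$ is a selection.

If the gradients are locally Lipschitz, so are $A$, $\Pi$, $c$ and, by induction, $\sigma$. The inequality

$$\|y\|\,\left\|\frac{y}{\|y\|}-\frac{y'}{\|y'\|}\right\|\le2\|y-y'\|$$

shows that $(x,y)\mapsto\|y\|\sigma(x,y/\|y\|)$ is locally Lipschitz, also at $y=0$. Hence so is $s$. □

For the converse we need objectives with prescribed gradients.

**Lemma 4.** *Let $v^k\to v$ and $0<\|x^{k+1}-x^*\|\le\|x^k-x^*\|/4$ for all $k$. There is $f\in\mathcal C^1(\mathbb R^n)$ with $\nabla f(x^k)=-v^k$ for all $k$ and $\nabla f(x^*)=-v$.*

*Proof.* Let $\chi$ be smooth, equal to $1$ near the origin and supported in the open unit ball. Put $r_k=\|x^k-x^*\|/2$ and

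$$f_k(x)=\chi\big((x-x^k)/r_k\big)\,(v^k-v)^t(x-x^k).$$

The supports of the $f_k$ are pairwise disjoint and do not contain $x^*$. Both $f_k$ and $\nabla f_k$ tend uniformly to zero. Thus $f(x)=-v^tx-\sum_kf_k(x)$ is $\mathcal C^1$ and has the required gradients. □

Let $\mathcal J$ be the finite family of sets $J$ such that $J=J(x^k)$ along some feasible sequence $x^k\to x^*$. Constant sequences are allowed, so $J(x^*)\in\mathcal J$.

**Theorem 1.** *For $\mathcal C^1$ constraints, the following are equivalent:*

1. *PMCQ holds at $x^*$;*
2. *there is a continuous selection around $x^*$;*
3. *for every $\mathcal C^1$ function $f$ for which $x^*$ is stationary, there is $\xi^*\in\Lambda(x^*,-\nabla f(x^*))$ such that $d(\xi^*,\Lambda(x,-\nabla f(x)))\to0$ as $x\to x^*$ through stationary points of $f$;*
4. *LEB holds at $x^*$ and, for every nonempty $\mathcal S\subseteq\mathcal J$,*
$$\bigcap_{J\in\mathcal S}C_J=C_{\bigcap\mathcal S}.\tag{4}$$

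*If the constraint gradients are locally Lipschitz, these conditions are also equivalent to the existence of a locally Lipschitz selection around $x^*$.*

*Proof.* Lemma 3 gives $1\Rightarrow2$ and the Lipschitz version. The implication $2\Rightarrow3$ is immediate.

*Item 3 implies LEB.* Linear objectives show that every $v\in N(x^*)$ has a multiplier at $x^*$. By Carathéodory's theorem for cones, it has one of norm at most $\kappa_0\|v\|$, with $\kappa_0$ independent of $v$. If LEB fails, Lemma 1 gives $(x^k,u^k)\in\mathcal G$ with

$$x^k\to x^*,\qquad\|u^k\|=1,\qquad d(0,\Lambda(x^k,u^k))\ge k^2.$$

In particular, $x^k\ne x^*$ for large $k$. Along a subsequence, Lemma 4 gives $f$ with $\nabla f(x^k)=-u^k/k$ and $\nabla f(x^*)=0$. All these points are stationary for $f$, and every multiplier at $x^k$ has norm at least $k$. This contradicts item 3.

*$3\Rightarrow1$.* By the previous step, $\overline N=N(x^*)=L_\Omega(x^*)^\circ$. Let $v\in\overline N$. If $P(v)=J(x^*)$, every multiplier of $v$ is persistent. Otherwise, for each $j\in J(x^*)\setminus P(v)$ there are pairs $(x,w)\in\mathcal G$ arbitrarily close to $(x^*,v)$ with $g_j(x)<0$, and thus $x\ne x^*$. Cycling through these indices, we obtain a sequence in $\mathcal G$ that satisfies the hypotheses of Lemma 4 and along which each of them is inactive infinitely often. For the resulting $f$, the multiplier $\xi^*$ of item 3 vanishes at all these indices. So it is persistent.

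*$1\Leftrightarrow4$.* Both items imply LEB. Under LEB we claim that

$$P(v)=\bigcap\{J\in\mathcal J\mid v\in C_J\}\qquad\text{for }v\in\overline N=C_{J(x^*)}.\tag{5}$$

Suppose that $v\in C_J$, with multiplier $\xi$ supported in $J$, and that $J(x^k)=J$ with $x^k\to x^*$. Then $(x^k,A(x^k)\xi)\in\mathcal G$ converges to $(x^*,v)$, so $P(v)\subseteq J$. Conversely, if $j\notin P(v)$, there are $(x^k,v^k)\to(x^*,v)$ in $\mathcal G$ with a constant active set $J$ not containing $j$. A limit of the bounded multipliers of Lemma 1 shows that $v\in C_J$. This proves (5).

Now assume PMCQ and let $v\in\bigcap_{J\in\mathcal S}C_J$. Then $v\in C_{P(v)}\subseteq C_{\bigcap\mathcal S}$ by (5), and the other inclusion in (4) is trivial. Conversely, (4) with $\mathcal S=\{J\in\mathcal J\mid v\in C_J\}$ gives $v\in C_{P(v)}$, which is PMCQ. □

Item 3 shows that PMCQ is the weakest CQ under which, for every $\mathcal C^1$ objective, multipliers can be chosen without a jump at $x^*$. Item 4 shows that, once LEB and the nearby active sets are known, only finitely many identities between polyhedral cones remain to be checked.

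**Corollary 1.** *If PMCQ holds at $x^*$, then it holds at all feasible points near $x^*$. If it holds at every point of $\Omega$, there is a continuous selection on all of $\mathcal G$.*

*Proof.* Item 2 of Theorem 1 passes to nearby points. Since the multiplier sets are convex, local selections can be combined by a partition of unity in $x$. □

We can also say exactly which multipliers are attained.

**Theorem 2.** *Suppose that PMCQ holds at $x^*$, and let $v\in N(x^*)$. A multiplier $\xi\in\Lambda(x^*,v)$ is the value at $(x^*,v)$ of some continuous selection if and only if it is persistent. These values thus form the face of $\Lambda(x^*,v)$ on which $\mu_j=0$ for all $j\notin P(v)$.*

*Proof.* Positive entries of a continuous selection remain positive near $(x^*,v)$, which proves necessity.

If $\xi$ is persistent, Lemmas 2 and 3 provide the map $\sigma$ in (2), with $\sigma(x^*,v)=\xi$. Let $s$ be a continuous selection. Take a smooth function $\varphi$ with values in $[0,1]$, equal to $1$ at $(x^*,v)$ and supported in the neighbourhood given by Lemma 2(3). Then $\varphi\sigma+(1-\varphi)s$ is the required selection. □

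**Corollary 2.** *Let $f,h,g$ be $\mathcal C^2$, and let $x^*$ be a local minimizer of (NLP) satisfying PMCQ. For every persistent multiplier $(\lambda,\mu)$ of $-\nabla f(x^*)$, the Lagrangian $\ell=f+\lambda^th+\mu^tg$ satisfies*

$$d^t\nabla^2\ell(x^*)d\ge0\quad\text{for all }d\in L_\Omega(x^*)\text{ with }\nabla f(x^*)^td=0.$$

*Proof.* Let $D$ be the support of $\mu$. Every such $d$ belongs to $L_{\Omega_D}(x^*)$. By Lemma 2(2) and Theorem 1, $\Omega_D$ satisfies LEB, so $d\in T_{\Omega_D}(x^*)$. The rest is the classical argument: $\ell=f$ on $\Omega_D$ and $\nabla\ell(x^*)=0$, so a second-order expansion along a tangent sequence gives the inequality. □

### 3.2 Relationship between PMCQ and known CQs

**Theorem 3.** *RCRCQ implies PMCQ. Moreover, under RCRCQ every multiplier at $x^*$ is persistent.*

*Proof.* RCRCQ implies LEB [14], so (5) applies and every $v\in\overline N$ has a multiplier. Let $(\lambda,\mu)\in\Lambda(x^*,v)$, and let $J\in\mathcal J$ satisfy $v\in C_J$. We must show that $K=\{j\notin J\mid\mu_j>0\}$ is empty. Consider the system

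$$h(x)=0,\qquad g_J(x)=0,\qquad g_K(x)\le0.\tag{6}$$

Subtracting the two representations of $v$ gives

$$\sum_{j\in K}\mu_j\nabla g_j(x^*)\in\operatorname{span}\{\nabla h(x^*),\nabla g_J(x^*)\}.$$

So the set $J_-(x^*)$ of system (6) is $K$, and RCRCQ for $\Omega$ gives CRSC for (6). Under CRSC, the constraints indexed by $J_-(x^*)$ vanish at all nearby feasible points [3, Lemma 5.3]. Points of $\Omega$ with active set $J$ satisfy (6) and accumulate at $x^*$. Hence $K\subseteq J$, that is, $K=\emptyset$. □

The second system of Example 1 shows that MFCQ does not imply PMCQ. Consequently, neither does any CQ implied by MFCQ, including CRSC, the constrained CRSC of [1] and LEB. In the other direction we have the following.

**Example 2** (PMCQ does not imply MFCQ-reducible)**.** *Take $g_1(x)=-x_1$ and $g_2(x)=x_1-x_2^2$ in $\mathbb R^2$, with $x^*=0$. This system is not MFCQ-reducible [1, Example 5]. At the origin $N(x^*)=\mathbb R\times\{0\}$. At every other feasible point, at most one constraint is active and its gradient is nonzero. Hence*

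$$s(x,v)=\big((-v_1)_+,\,(v_1)_+\big)$$

*is a continuous selection, and PMCQ holds.*

**Example 3** (PMCQ and MFCQ do not imply RCRCQ)**.** *In $\mathbb R^3$, take $x^*=0$ and*

$$g_1(x)=x_2+x_3,\qquad g_2(x)=x_2-x_3,\qquad g_3(x)=x_2+x_1^2.$$

*MFCQ holds everywhere. RCRCQ fails at $x^*$, since the rank of the three gradients is $2$ there and $3$ when $x_1\ne0$. The first two constraints are both active only at the origin. It follows that*

$$s(x,v)=\big((v_3)_+,\ (-v_3)_+,\ v_2-|v_3|\big)$$

*is a continuous selection.*

*The multipliers of $v=(0,1,0)$ at $x^*$ are $(\tau,\tau,1-2\tau)$, with $0\le\tau\le1/2$. Since $\{3\}\in\mathcal J$, only the one with $\tau=0$ is persistent. In particular, choosing the multiplier of least Euclidean norm, which has $\tau=1/3$, is discontinuous.*

*For $f(x)=-x_2-x_1^2$, the origin is a minimizer, and the Hessian of the Lagrangian along the critical direction $(1,0,0)$ equals $-4\tau$. So only the persistent multiplier satisfies the inequality of Corollary 2. This case is not covered by rank conditions, such as those of [2], that give the inequality for every multiplier.*

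## 4 Selections and reducibility

We now return to reparametrizations that preserve the feasible set. In this section we write $a_j=\nabla g_j(x^*)$. The following test is used twice.

**Lemma 5.** *Let $\Omega'$ have the form (1) with $J'_=\subseteq E$, and let $Y'$ be the span of its equality gradients at $x^*$. Suppose that every $v\in\overline N$ belongs to*

$$Y'+\operatorname{cone}\{a_j\mid j\in J'\cap P(v)\}.$$

*Then $\Omega'$ and $\Omega$ coincide near $x^*$.*

*Proof.* Near $x^*$ we have $\Omega\subseteq\Omega'$. Suppose that $z^k\in\Omega'\setminus\Omega$ converges to $x^*$, and let $y^k$ be a nearest point of $\Omega$ to $z^k$. Along a subsequence, $(z^k-y^k)/\|z^k-y^k\|$ converges to a unit vector $v\in\overline N$. For every $\mathcal C^1$ function $q$,

$$\frac{q(z^k)-q(y^k)}{\|z^k-y^k\|}\to\nabla q(x^*)^tv.$$

The equality constraints of $\Omega'$ vanish at both points, so $v\perp Y'$. For $j\in J'\cap P(v)$ and large $k$, we have $g_j(y^k)=0$ and $g_j(z^k)\le0$, so $a_j^tv\le0$. The hypothesis now gives $v^tv\le0$, a contradiction. □

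### 4.1 Reductions to MFCQ

**Theorem 4.** *Suppose that PMCQ holds at $x^*$. Then MFCQ-reducible holds if and only if*

$$N(x^*)\cap-N(x^*)=\operatorname{span}\{\nabla h(x^*),\nabla g_E(x^*)\}.\tag{7}$$

*In particular, it holds if every element of $\Lambda(x^*,0)$ is the value at $(x^*,0)$ of a continuous selection.*

*Proof.* Let $Y$ be the left-hand side of (7). It always contains the right-hand side. Since $N(x^*)=L_\Omega(x^*)^\circ$, we have $E\subseteq J_-(x^*)$. Adding multipliers of $v$ and $-v$, for $v\in Y$, shows that $Y=\operatorname{span}\{\nabla h(x^*),\nabla g_{J_-(x^*)}(x^*)\}$.

If a reparametrization satisfies MFCQ, then $Y$ is the span of its equality gradients and $J'_=\subseteq E$. This gives (7).

Conversely, assume (7). Choose $I'$ and $J'_=\subseteq E$ indexing a basis of $Y$, and take $J'=J_+(x^*)$. Persistent multipliers verify the hypothesis of Lemma 5, so (1) is a reparametrization. It satisfies MFCQ: if a nonnegative combination of the $a_j$, $j\in J_+(x^*)$, belonged to $Y$, each index with a positive coefficient would belong to $J_-(x^*)$.

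For the last assertion, each $j\in J_-(x^*)$ lies in the support of an element of $\Lambda(x^*,0)$. Theorem 2 then gives $J_-(x^*)\subseteq E$, and (7) follows. □

### 4.2 Reductions to LICQ

A selection $s$ is *differentiable at $(x^*,0)$* if there are matrices $R$ and $Q$ such that, for $(x,v)\in\mathcal G$,

$$s(x,v)=s(x^*,0)+R(x-x^*)+Qv+o(\|x-x^*\|+\|v\|).\tag{8}$$

Differentiability at this one pair already forces a reduction to LICQ.

**Theorem 5.** *Let $h$ and $g$ be of class $\mathcal C^r$, where $2\le r\le\infty$. The following are equivalent:*

1. *some selection around $x^*$ is differentiable at $(x^*,0)$;*
2. *PMCQ and LICQ-reducible hold at $x^*$;*
3. *some reparametrization (1) satisfies LICQ at $x^*$ and has $-a_j\in C_E$ for every $j\in J'_=$;*
4. *some selection around $x^*$ is the restriction of a $\mathcal C^{r-1}$ map on $U\times\mathbb R^n$.*

*If $h$ and $g$ are analytic, the map in item 4 can be taken analytic, and these conditions are also equivalent to:*

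5. *LEB and LICQ-reducible hold at $x^*$.*

*Proof.* *$1\Rightarrow2$.* Put $\xi^0=s(x^*,0)$ and $D=\operatorname{supp}\xi^0$. Since $A(x^*)\xi^0=0$, we have $D\subseteq J_-(x^*)$. Since $s(x,0)\to\xi^0$ as $x\to x^*$ in $\Omega$, we also have $D\subseteq E$. Write $Qv=(\lambda(v),\mu(v))$, so that each $\mu_j$ is a linear form.

Let $v\in\overline N$, and take any sequence $(x^k,v^k)\to(x^*,v)$ in $\mathcal G$. With $\tau_k=\|x^k-x^*\|^{1/2}+1/k$, expansion (8) gives

$$s(x^k,\tau_kv^k)=\xi^0+\tau_k(Qv+o(1)).$$

Multiply this identity by $A(x^k)$, and note that $A(x^k)\xi^0=O(\|x^k-x^*\|)=o(\tau_k)$. We obtain $A(x^*)Qv=v$. Inspecting the entries outside $D$, and recalling that the sequence is arbitrary, we also obtain

$$\mu_j(v)\ge0,\qquad \mu_j(v)>0\ \Rightarrow\ j\in P(v)\qquad(j\notin D).\tag{9}$$

Thus $Qv+\tau\xi^0$ is a persistent multiplier of $v$ for large $\tau$. So PMCQ holds, and $\overline N=L_\Omega(x^*)^\circ$ is a polyhedral cone.

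Let $Y=\operatorname{span}\{\nabla h(x^*),\nabla g_D(x^*)\}$, which is contained in $\overline N\cap-\overline N$. Denote classes modulo $Y$ by brackets. Then

$$[v]=\sum_{j\in J(x^*)\setminus D}\mu_j(v)[a_j]\qquad(v\in\overline N).\tag{10}$$

The forms in (10) are nonnegative on $\overline N$, so they vanish on $\overline N\cap-\overline N$. Hence this subspace equals $Y$, and the cone $\overline N/Y$ is pointed.

Let $e_1,\dots,e_q\in\overline N$ represent its distinct extreme rays. For $v=e_i$, every nonzero term in (10) is a positive multiple of $[e_i]$. Choose the index $j_i$ of one such term. Then $\mu_{j_i}(e_i)>0$, and $[a_{j_i}]$ is a positive multiple of $[e_i]$. For $l\ne i$ we must have $\mu_{j_i}(e_l)=0$, since otherwise $[a_{j_i}]$ would lie on two distinct rays.

It follows that $[a_{j_1}],\dots,[a_{j_q}]$ are linearly independent. They generate $\overline N/Y$, so every $v\in\overline N$ can be written as

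$$v=y+\sum_ic_ia_{j_i},\qquad y\in Y,\quad c_i\ge0.$$

If $c_i>0$, then $\mu_{j_i}(v)=c_i\mu_{j_i}(a_{j_i})>0$, and (9) gives $j_i\in P(v)$.

Now choose $I'$ and $J'_=\subseteq D$ indexing a basis of $Y$, and take $J'=\{j_1,\dots,j_q\}$. By Lemma 5, (1) is a reparametrization, and it satisfies LICQ.

*$2\Rightarrow3$.* Take any reparametrization satisfying LICQ, and let $j\in J'_=$. Then $j\in E$, so $-\nabla g_j(x)\in N(x)$ for every feasible $x$ near $x^*$. Consequently $P(-a_j)=E$, and PMCQ gives $-a_j\in C_E$.

*$3\Rightarrow4$.* We may assume $J'\subseteq J(x^*)$. Let $A'(x)$ be the matrix of all constraint gradients of $\Omega'$, and let $A'_=(x)$ be its part corresponding to equalities. Both have full column rank near $x^*$. Below, vectors indexed by constraints of $\Omega'$ are completed with zeros.

By LICQ, for $(x,v)\in\mathcal G$ with $x$ near $x^*$, the vector $A'(x)^+v$ is the multiplier of $v$ for $\Omega'$. It can fail to belong to $\Lambda(x,v)$ only through negative entries in $J'_=$. We correct these entries smoothly.

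Adding the relations $-a_j\in C_E$, $j\in J'_=$, gives $\xi^0\in\Lambda(x^*,0)$ with support in $E$ and with entries at least $1$ in $J'_=$. Define

$$z(x)=\xi^0-A'_=(x)^+A(x)\xi^0.$$

For feasible $x$ near $x^*$, the gradients of $h$ and $g_E$ belong to $N(x)\cap-N(x)$. By LICQ, this subspace is the range of $A'_=(x)$. Hence $A(x)z(x)=0$.

Also $z(x^*)=\xi^0$, and the inequality entries of $z(x)$ outside $J'_=$ are those of $\xi^0$. So, on a small neighbourhood $U$, the entries of $z(x)$ in $J'_=$ are at least $1/2$, and $z(x)\in\Lambda(x,0)$ for $x\in\Omega\cap U$. If $\beta$ bounds $\|A'(x)^+\|$ on $U$, then

$$s(x,v)=A'(x)^+v+\beta(1+\|v\|^2)\,z(x)\tag{11}$$

is a selection, because $(1+\|v\|^2)/2\ge\|v\|$. It is of class $\mathcal C^{r-1}$, and it is analytic if the constraints are.

The implication $4\Rightarrow1$ is immediate, and $2\Rightarrow5$ follows from Theorem 1.

*$5\Rightarrow3$ for analytic constraints.* Take a reparametrization satisfying LICQ, and complete its active constraints to an analytic coordinate system at $x^*$. In these coordinates, $\Omega$ is locally $\{0\}\times\mathbb R^q_-\times\mathbb R^l$.

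For $i\notin E$, the restriction of $g_i$ to a small ball of $\{0\}\times\mathbb R^{q+l}$ is analytic and not identically zero. Its zero set is therefore nowhere dense in that ball. So there are feasible points $x^k\to x^*$ with $J(x^k)=E$.

For $j\in J'_=$, Lemma 1 gives bounded multipliers of $-\nabla g_j(x^k)\in N(x^k)$, and their supports lie in $E$. Passing to the limit yields $-a_j\in C_E$. □

The systems in Examples 2 and 3 are not LICQ-reducible. In the latter, $J_-(x^*)=\emptyset$ and each constraint is the only active one at points arbitrarily close to $x^*$, so none can be deleted. Thus both systems have Lipschitz selections but no selection differentiable at $(x^*,0)$. Our last example shows that item 5 needs analyticity.

**Example 4** (LEB and LICQ-reducible do not imply PMCQ)**.** *Let $\psi(\tau)=e^{-1/\tau}$ for $\tau>0$ and $\psi(\tau)=0$ otherwise. Consider the $\mathcal C^\infty$ constraints*

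$$g_1(x)=x_2,\qquad g_2(x)=-x_2-\psi(x_1),\qquad g_3(x)=-x_2-\psi(-x_1)$$

*at $x^*=0$. Here $\Omega=\{x\mid x_2=0\}$ and $\max_jg_j(x)=d(x,\Omega)$, so LEB holds. The single equation $g_1(x)=0$ is a reparametrization satisfying LICQ. However, $\{1,2\}$ and $\{1,3\}$ belong to $\mathcal J$, and*

$$(0,-1)\in(C_{\{1,2\}}\cap C_{\{1,3\}})\setminus C_{\{1\}}.$$

*So (4) fails and there is no continuous selection.*

## 5 Conclusions

The multipliers of the original problem detect reducibility through the regularity with which they can be chosen. For $\mathcal C^1$ constraints, a continuous choice exists exactly when every limiting normal vector has a multiplier whose support can undergo O2 without changing the nearby normal pairs. For $\mathcal C^2$ constraints, a differentiable choice exists exactly when, in addition, a single reparametrization satisfies LICQ.

Each of these levels improves automatically. Continuous selections can be replaced by locally Lipschitz ones when the gradients are locally Lipschitz. A selection differentiable at $(x^*,0)$ can be replaced by the explicit map (11), which is as smooth as the gradients.

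We have kept the constraints fixed. Applications to bilevel programming would require a version with parameters in the constraints. It would also be useful to know whether a numerical method can find a persistent multiplier without knowing $\mathcal J$; Example 3 shows that minimizing the Euclidean norm does not achieve this.

## References

[1] R. Andreani, M. da Rosa, and L. D. Secchin. Reparametrization of feasible sets: new constraint qualifications for nonlinear programming and their properties. *Optimization Online*, January 2025. Revised in 2026 as "A new constant-rank-type condition related to MFCQ and local error bounds"; our numbering refers to the 2025 version.

[2] R. Andreani, G. Haeser, M. da Rosa, and T. P. Silveira. Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming. arXiv:2612.11373, 2026.

[3] R. Andreani, G. Haeser, M. L. Schuverdt, and P. J. S. Silva. Two new weak constraint qualifications and applications. *SIAM Journal on Optimization*, 22(3):1109–1135, 2012.

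[4] M. Benko. On inner calmness\*, generalized calculus, and derivatives of the normal cone mapping. arXiv:1910.13309, 2019.

[5] D. Drusvyatskiy and A. S. Lewis. Optimality, identifiability, and sensitivity. *Mathematical Programming*, 147:467–498, 2014.

[6] J. Gauvin. A necessary and sufficient regularity condition to have bounded multipliers in nonconvex programming. *Mathematical Programming*, 12(1):136–138, 1977.

[7] H. Gfrerer and J. J. Ye. New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis. *SIAM Journal on Optimization*, 27(2):842–865, 2017.

[8] T. Glad and E. Polak. A multiplier method with automatic limitation of penalty growth. *Mathematical Programming*, 17:140–155, 1979.

[9] F. J. Gould and J. W. Tolle. A necessary and sufficient qualification for constrained optimization. *SIAM Journal on Applied Mathematics*, 20(2):164–172, 1971.

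[10] X. Jiang, C. He, M. Hong, and S. Zhang. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409, 2026.

[11] S. Lu. Implications of the constant rank constraint qualification. *Mathematical Programming*, 126(2):365–392, 2011.

[12] E. Michael. Continuous selections. I. *Annals of Mathematics*, 63(2):361–382, 1956.

[13] L. Minchenko. Note on Mangasarian–Fromovitz-like constraint qualifications. *Journal of Optimization Theory and Applications*, 182(3):1199–1204, 2019.

[14] L. Minchenko and S. Stakhovski. On relaxed constant rank regularity condition in mathematical programming. *Optimization*, 60(4):429–440, 2011.

[15] J. Nie. Tight relaxations for polynomial optimization and Lagrange multiplier expressions. *Mathematical Programming*, 178:1–37, 2019.

[16] R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, Berlin, 1998.

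[17] G. Wachsmuth. On LICQ and the uniqueness of Lagrange multipliers. *Operations Research Letters*, 41(1):78–80, 2013.

[18] D. W. Walkup and R. J-B Wets. A Lipschitzian characterization of convex polyhedra. *Proceedings of the American Mathematical Society*, 23:167–173, 1969.
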